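\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\rk}{rk}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}
\title{Tight Bounds on Cache Management for Mixture-of-Experts LLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Mixture-of-Experts language model uses only a few of its experts for each token, so its speed depends on which experts are kept in fast memory. Angelopoulos, Marchal, Obrecht and Simon modeled this task as \emph{layered paging}, with $\ell$ layers, $n$ experts per layer and a cache of size $k$. For $k=n\ell-1$, they proved a lower bound of $\max(H_n,\frac{\log \ell}{6n})$ on the randomized competitive ratio, and asked whether the classical upper bound $H_k$ can be improved.

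We show that the optimal ratio in their setting is exactly $H_{(n-1)\ell}+\frac{\ell-1}{n\ell}$. More generally, for all $\ell\leq k<n\ell$, the problem is governed by the parameter $s=k-\ell+1$. The optimal randomized ratio lies between $H_s$ and $H_s+1+\min(1,4/s)$, and the optimal deterministic ratio is exactly $s$ whenever $s\geq3$. For $k\leq\ell$, we give a $2$-competitive algorithm. The general bounds extend to $d$ experts per layer and token, with $s=k-d\ell+1$.
\end{abstract}

\section{Introduction}

In a Large Language Model (LLM) with a Mixture-of-Experts (MoE) architecture, every token traverses the same sequence of layers, and each layer selects a few of its experts to process it. When the experts do not all fit in fast memory, their weights must be loaded during inference. The system then has to decide which experts to keep without knowing the future selections.

Angelopoulos, Marchal, Obrecht and Simon~\cite{AMOS} formalized this task as \emph{layered paging}. There are $\ell$ layers of $n$ pages each, the cache holds $k$ pages, and the requests visit the layers in cyclic order. Taking $k=n\ell-1$, they proved a lower bound of $k-\ell+1$ on the deterministic competitive ratio. Their main theorem is a lower bound of $\max(H_n,\frac{\log\ell}{6n})$ on the randomized ratio, where $H_n$ is the $n$-th harmonic number. The corresponding upper bounds, $k$ and $H_k$, come from classical paging and make no use of the layers. The two randomized bounds can differ by an unbounded factor when $n$ and $\ell$ both grow. This leaves the following question:

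\emph{What are the optimal competitive ratios of layered paging, and how much can an algorithm gain from the cyclic order of the layers?}

\subsection{Contribution}

We answer this question in terms of $s=k-\ell+1$, for all $\ell\leq k<n\ell$. Section~\ref{sec:model} recalls the model, and Section~\ref{sec:analysis} contains the main results.

Our main theorem (Theorem~\ref{thm:main}) places the optimal randomized ratio between $H_s$ and $H_s+1+\min(1,4/s)$, so the remaining gap is an additive constant. In the setting $k=n\ell-1$ of~\cite{AMOS}, it gives the exact value
\[
H_{(n-1)\ell}+\frac{\ell-1}{n\ell}.
\]
For every $\ell\geq2$, this is strictly larger than the lower bound of~\cite{AMOS} and strictly smaller than $H_k$. This settles two questions raised there: the earlier lower bound cannot be attained, and $H_k$ can be beaten. We also give a deterministic algorithm with ratio $\max(s,3)$, which is optimal for all $s\geq3$ (Theorem~\ref{thm:det}).

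In Section~\ref{sec:ext} we show that ratio $2$ is achievable when $k\leq\ell$, and that this is asymptotically optimal at $k=\ell$, even with randomization. We then extend the general bounds to several experts per layer, a variant also left open in~\cite{AMOS}.

\subsection{Related Work}

For classical paging, the optimal deterministic ratio is $k$~\cite{ST}. The optimal randomized ratio is $H_k$: the lower bound and the marking algorithm are due to Fiat et al.~\cite{Fiat}, and optimal algorithms were given in~\cite{MS,ACN,BMN}. Bounds of a form similar to ours were obtained by Albers~\cite{Albers} for paging with \emph{strong lookahead}, where the algorithm sees a given number of distinct future pages. Her randomized bounds are within a factor of two. In layered paging no future request is revealed, and only its layer is known. We know of no improvement on the bounds of~\cite{AMOS} prior to this work. The competitive analysis of MoE serving by Huang, Lou and Xiao~\cite{HLX} concerns a different problem, the allocation of GPUs to experts.

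Our proofs build on several earlier ideas. The matroid of Section~\ref{sec:framework} is a variant of the description of optimal cache configurations in~\cite{MS,KP}; see also~\cite[Section~2.4]{YG} for the classical counterpart of Lemma~\ref{lem:opt}. Selecting a configuration by random priorities is the idea behind \textsc{OnlineMin}~\cite{BMN}. Lemma~\ref{lem:exp} is a matroid version of an identity used for the random assignment problem~\cite{LW}. The randomized lower bound and the algorithm for $k=n\ell-1$ refine the phase arguments of~\cite{Fiat}. The main new ingredient is to postpone eviction decisions by one to two rounds, which the layers allow at small cost, and to take these decisions in batches.

\section{Layered Paging: Model and Notation}
\label{sec:model}

\subsection{Layered Paging}

The pages are partitioned into layers $L_1,\dots,L_\ell$, each of size $n\geq2$. An input is a sequence $\sigma=\sigma_1,\sigma_2,\dots$ with $\sigma_t\in L_{((t-1)\bmod\ell)+1}$. We call $t$ a \emph{step}, and each pass through $L_1,\dots,L_\ell$ a \emph{round}. The cache holds at most $k$ pages and is initially empty. It must contain $\sigma_t$ at step $t$, and each fetch costs $1$. The problem is trivial if $k\geq n\ell$.

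An online algorithm $A$ is $\rho$-competitive if $\E(A(\sigma))\leq\rho\cdot\OPT(\sigma)+c$ for all $\sigma$, where $\OPT$ is the optimal offline cost and $c$ does not depend on $\sigma$. The input is fixed independently of the random choices of $A$. We write $D(n,\ell,k)$ and $R(n,\ell,k)$ for the infimum of $\rho$ over deterministic and randomized algorithms, respectively.

A \emph{demand} algorithm fetches a page only when it is requested and absent. Every algorithm can be turned into a demand algorithm of no greater cost, and this transformation works online~\cite{BE}. We therefore allow our algorithms to fetch pages at any time, while we assume that $\OPT$ and the algorithms in our lower bounds are demand algorithms.

After step $t\geq\ell$, the $\ell$ pages $\sigma_{t-\ell+1},\dots,\sigma_t$ are \emph{active}, and all others are \emph{idle}. A step $t>\ell$ is a \emph{switch} if $\sigma_t\neq\sigma_{t-\ell}$. At a switch, the idle page $\sigma_t$ becomes active, and $\sigma_{t-\ell}$ is \emph{released}, that is, it becomes idle. These two pages belong to the same layer, so
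\begin{equation}\label{eq:safe}
\text{a page released at step $t$ is not requested before step $t+\ell$.}
\end{equation}

\subsection{Matroid Notation}

We use only basic facts about matroids~\cite{Oxley}. We write $X+p$ and $X-p$ for $X\cup\{p\}$ and $X\setminus\{p\}$. Let $M$ be a matroid with rank function $\rk$. A \emph{loop} is an element that belongs to no basis, and a \emph{coloop} is an element that belongs to all bases. The \emph{nullity} $\nu_M(X)=|X|-\rk(X)$ increases by $0$ or $1$ when an element is added to $X$. We need three operations.
\begin{itemize}
\item The \emph{contraction} $M/p$ is the matroid on the elements other than $p$ with rank function $X\mapsto\rk(X+p)-\rk(\{p\})$.
\item The matroid $M\oplus e$ is obtained by adding a new element $e$ as a coloop.
\item The \emph{truncation} of $M$ to rank $r$ has rank function $X\mapsto\min(\rk(X),r)$.
\end{itemize}
If $B$ is a basis and $p$ is not a loop, there is an $x\in B$ such that $B-x$ is a basis of $M/p$. If $p\in B$, then necessarily $x=p$.

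Given distinct weights on the elements, the minimum-weight basis consists of the elements that are not spanned by lighter ones. For every $j$, its $j$-th lightest element is no heavier than the $j$-th lightest element of any other basis.

\section{Competitive Analysis of Layered Paging}
\label{sec:analysis}

Throughout this section, $\ell\leq k<n\ell$ and $s=k-\ell+1$.

\subsection{Postponing Eviction Decisions}
\label{sec:framework}

Our general upper bounds share a framework. The algorithm caches the $\ell$ active pages and $s-1$ idle pages. When it needs room for an unexpected page, it evicts the page that has just been released, which by~\eqref{eq:safe} is safe for one round. It chooses which page to give up for good only later, when it has seen one more request in each of the other layers.

\paragraph{The matroid.}
We maintain a matroid $M$ on the idle pages, which depends only on the requests seen so far. After step $\ell$, it is the uniform matroid of rank $s-1$; note that there are $(n-1)\ell\geq s$ idle pages. At a switch that requests $p$ and releases $e$, we set
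\[
M\leftarrow(M/p)\oplus e .
\]
The switch is \emph{critical} if $p$ was a loop. A critical switch increases the rank by one, and any other switch preserves it.

Critical switches are grouped into \emph{batches}. Let $t_i$ be the step of the first critical switch that is not in batches $1,\dots,i-1$. Batch $i$ consists of all critical switches in steps $t_i,\dots,t_i+\ell-1$. Let $a_i$ be their number, let $v_i$ be the step of the last one, and let $u_i=v_i+\ell-1$. At the end of step $u_i$, we truncate $M$ so that its rank decreases by $a_i$. We call this \emph{checkpoint}~$i$. Since $u_i\geq t_i+\ell-1$, checkpoints can be recognized online.

Let $g$ be the number of batches and $f=\sum_{i=1}^g a_i$ the number of critical switches. When bounding the cost of an algorithm in terms of $f$, we prolong the input without switches until checkpoint $g$ has passed. This leaves $f$ unchanged and cannot decrease the cost.

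Let $b_i$ be the number of critical switches in steps $v_i+1,\dots,u_i$, and let $b_0=0$. Checkpoint $i$ reduces the rank from $s-1+a_i+b_i$ to $s-1+b_i$. The switches counted by $b_i$ lie in the interval $[t_i+\ell,u_i]$, which has $v_i-t_i\leq\ell-1$ steps. Hence they all belong to batch $i+1$, and
\begin{equation}\label{eq:b}
b_i\leq a_{i+1}\ \text{ for } i<g,\qquad b_g=0,\qquad b_i=0\ \text{ if } a_i=1 .
\end{equation}

The first lemma shows that the critical switches can be charged to $\OPT$ without loss, although $\OPT$ is free to evict active pages.

\begin{lemma}\label{lem:opt}
For every input $\sigma$, we have $f\leq\OPT(\sigma)$.
\end{lemma}

\begin{proof}
Fix an optimal demand schedule. Let $o_t$ be its cost in the first $t$ steps, and let $K_t$ be the set of idle pages in its cache after step $t$. Let $f_t$ be the number of critical switches in the first $t$ steps. We prove that
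\begin{equation}\label{eq:inv}
f_t+\nu_M(K_t)\leq o_t
\end{equation}
holds after each step $t\geq\ell$, both before and after a possible checkpoint. For $t=\ell$, the left-hand side is zero.

If step $t$ is not a switch, then $K_t\subseteq K_{t-1}$, and~\eqref{eq:inv} is preserved. Suppose that it is a switch that requests $p$ and releases $e$. Write $K=K_{t-1}$ and $M'=(M/p)\oplus e$. As $K_t\subseteq K-p+e$, we have
\[
\nu_{M'}(K_t)\leq\nu_{M/p}(K-p)=\nu_M(K+p)-\mathbf 1[p\text{ is a loop of }M].
\]
The indicator equals $f_t-f_{t-1}$. Moreover, $\nu_M(K+p)\leq\nu_M(K)+\mathbf 1[p\notin K]$, and $\mathbf 1[p\notin K]=o_t-o_{t-1}$. Thus~\eqref{eq:inv} is preserved.

Finally, consider checkpoint $i$, and write $t=u_i$ and $v=v_i=t-\ell+1$. The truncation either leaves the nullity of $K_t$ unchanged, in which case we are done, or sets it to $|K_t|-(s-1+b_i)$. The set $K_t\cup\{\sigma_v,\dots,\sigma_t\}$ has $|K_t|+\ell$ pages. Each of them is in the offline cache after step $v$ or is fetched in steps $v+1,\dots,t$. Therefore
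\[
o_t-o_v\geq|K_t|+\ell-k=|K_t|-(s-1).
\]
Since $f_t=f_v+b_i$, and $f_v\leq o_v$ by induction, we obtain
\[
f_t+|K_t|-(s-1+b_i)=f_v+|K_t|-(s-1)\leq o_t .
\]
This proves~\eqref{eq:inv}, and the lemma follows because nullity is nonnegative. \qed
\end{proof}

\paragraph{The cache.}
The algorithm maintains a basis $B$ of $M$, whose pages are placed in \emph{cells}, one page per cell. There are $s-1$ permanent \emph{real} cells. In addition, each critical switch opens a \emph{virtual} cell, which is closed at the checkpoint of its batch. The number of cells thus always equals the rank of $M$.

The cache contains the $\ell$ active pages and the $s-1$ pages in real cells. Pages in virtual cells are not cached. Serving the first round and loading an initial basis costs $k$. Afterwards, the algorithm applies the following rules, where $p$ is the requested page and $e$ the released page.
\begin{enumerate}
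\item At a critical switch, put $e$ in the new virtual cell.
\item At any other switch, choose $x\in B$ such that $B-x$ is a basis of $M/p$, and replace $x$ by $e$ in its cell.
\item At checkpoint $i$, discard $a_i$ pages of $B$. Move the pages remaining in the virtual cells of batch $i$ to the other cells that have been vacated, and close the cells of batch $i$.
\end{enumerate}
Each rule produces a basis of the updated matroid. A switch costs $0$ if $p$ is in a real cell. Otherwise it costs $1$: we fetch $p$, and we evict $x$ if $e$ enters a real cell, or $e$ if $e$ enters a virtual cell. A checkpoint costs $1$ for each page moved to a real cell. There are no other costs. Our two algorithms differ only in the initial basis and in the choices made in rules~2 and~3.

Call a page \emph{native} if it was put in its current cell by rule~1 or rule~2, that is, at the time of its release. Set $u_0=\ell$.

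\begin{lemma}\label{lem:virtual}
There are at most $a_i-1$ requests to native pages in the virtual cells of batch $i$. All of them occur in steps $u_{i-1}+1,\dots,u_i$.
\end{lemma}

\begin{proof}
Consider a cell of batch $i$ opened at step $t$. It is closed at the end of step $u_i\leq t+2\ell-2$. By~\eqref{eq:safe}, the first request to a native page in this cell occurs at some step $t'\geq t+\ell>u_{i-1}$. Every later native page of the cell is released at step $t'$ or later, so it is not requested before step $t+2\ell$. Hence each cell receives at most one such request. The cell opened at step $v_i$ receives none, since $v_i+\ell>u_i$. \qed
\end{proof}

\subsection{Deterministic Algorithms}

The lower bound $k-\ell+1$ of~\cite{AMOS} is not attained by LRU, as shown there. The next theorem shows that it is nevertheless the optimal ratio as soon as $k\geq\ell+2$.

\begin{theorem}\label{thm:det}
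For $\ell\leq k<n\ell$, we have $s\leq D(n,\ell,k)\leq\max(s,3)$.
\end{theorem}

\begin{proof}
The lower bound is the argument of~\cite{AMOS}, applied to a set $U$ of $k+1$ pages that meets every layer. The first round is any round within $U$. Each later round requests a page of $U$ that is absent from the online cache at the start of the round, and repeats the previous round in the other layers. The online algorithm pays at least $1$ per round. Any $s$ consecutive rounds contain at most $\ell+s-1=k$ distinct pages, so they omit a page of $U$. After filling its cache, an offline algorithm can thus serve each block of $s$ rounds with one fetch.

For the upper bound, we use the framework above, with an arbitrary initial basis and arbitrary choices in rule~2. At checkpoint $i$, we discard the pages in the virtual cells of batch $i$. No page is ever moved, so checkpoints are free and all pages of $B$ are native.

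Let \emph{epoch} $i$ consist of steps $u_{i-1}+1,\dots,u_i$, and let epoch $g+1$ consist of the steps after $u_g$. An idle page is \emph{recent} if its latest release took place in the current epoch, and \emph{old} otherwise. Until the checkpoint that ends the epoch, $M$ is the direct sum of a matroid on the old pages and of the recent pages, which are coloops. At the start of epoch $i$, the old pages have rank $s-1+b_{i-1}$. Each non-critical switch that requests an old page lowers this rank by one, so there are at most $s-1+b_{i-1}$ such switches in the epoch.

A recent page is a coloop and hence belongs to $B$. A request to it has a cost only if its cell is virtual. Let $h_i$ be the number of such requests in epoch $i$. Lemma~\ref{lem:virtual} gives $h_i\leq a_i-1$ for $i\leq g$, and $h_{g+1}=0$. Furthermore,
\begin{equation}\label{eq:h}
h_i=0\quad\text{if } b_{i-1}=a_i .
\end{equation}
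Indeed, in that case $v_i\leq u_{i-1}$, so epoch $i$ has at most $\ell-1$ steps, and by~\eqref{eq:safe} no recent page is requested in it.

We claim that, for $1\leq i\leq g$,
\begin{equation}\label{eq:tel}
b_{i-1}+h_i\leq2(a_i-1)+\mathbf 1[b_{i-1}>0]-\mathbf 1[b_i>0].
\end{equation}
There are three cases, each of which uses~\eqref{eq:b}.
\begin{itemize}
\item If $b_{i-1}=0$, the claim follows from $h_i\leq a_i-1$ and $\mathbf 1[b_i>0]\leq a_i-1$.
\item If $b_{i-1}>0$ and $a_i=1$, then $b_{i-1}=1$ and $h_i=b_i=0$, so both sides equal $1$.
\item If $b_{i-1}>0$ and $a_i\geq2$, it suffices to show that $b_{i-1}+h_i\leq2(a_i-1)$. This is immediate if $b_{i-1}<a_i$, and follows from~\eqref{eq:h} if $b_{i-1}=a_i$.
\end{itemize}
The indicators in~\eqref{eq:tel} telescope. The total cost is therefore at most
\begin{align*}
k+s-1+\sum_{i=1}^g\bigl(a_i+s-1+b_{i-1}+h_i\bigr)
&\leq k+s-1+\sum_{i=1}^g\bigl(s+3(a_i-1)\bigr)\\
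&\leq k+s-1+\max(s,3)\cdot f .
\end{align*}
Lemma~\ref{lem:opt} completes the proof. \qed
\end{proof}

\subsection{Randomized Algorithms}

We now state our main result. We use the convention $H_0=0$.

\begin{theorem}\label{thm:main}
Let $\ell\leq k<n\ell$, $s=k-\ell+1$ and $m=\lceil(k+1)/\ell\rceil$. Then
\[
H_s\;\leq\;H_{s-1}+\frac{s+1}{ms}\;\leq\;R(n,\ell,k)\;\leq\;H_s+1+\min\Bigl(1,\frac4s\Bigr).
\]
For $k=n\ell-1$, the second inequality is an equality:
\[
R(n,\ell,n\ell-1)=H_{(n-1)\ell}+\frac{\ell-1}{n\ell}.
\]
\end{theorem}

Let us compare this with the earlier bounds. For $k=n\ell-1$, the ratio is $\ln(n\ell)+O(1)$ uniformly in $n$ and $\ell$. For example, with $n=8$ and $\ell=32$ as in Mixtral, the lower bound of~\cite{AMOS} is about $2.72$, and the exact value is about $6.11$. For $\ell\geq2$, the exact value is below $H_k$, because $H_k-H_s\geq\frac{\ell-1}{k}>\frac{\ell-1}{n\ell}$. For $\ell=1$, it is the classical ratio $H_{n-1}$; the term $H_n$ in~\cite{AMOS} thus requires $\ell\geq2$. For smaller caches, the gain over $H_k$ can be an unbounded factor: if $k=\ell+O(1)$, the ratio is bounded while $H_k$ grows with $\ell$.

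The proof has three parts: the lower bound, a matching algorithm for $k=n\ell-1$, and the general upper bound.

\begin{lemma}\label{lem:lower}
$R(n,\ell,k)\geq H_{s-1}+\frac{s+1}{ms}$.
\end{lemma}

\begin{proof}
Choose a set $U$ of $k+1$ pages such that $n_j=|U\cap L_j|$ satisfies $1\leq n_j\leq m$ for all $j$. This is possible since $\ell\leq k+1\leq m\ell$ and $m\leq n$. We construct a random input within $U$, made of one initial request followed by phases. At the start of a phase, only the page $z$ that has just been requested is \emph{marked}. Let $L_j$ be its layer, and set
\[
q=\frac1s\Bigl(1-\frac{n_j-1}{m}\Bigr)\geq\frac1{ms}.
\]

The phase consists of stages $0,1,\dots,s$. Stage $0$ has $\ell-1$ steps, one in each layer other than $L_j$. Each of them requests and marks a uniformly random page of $U$ in that layer. After stage $0$, every layer has one marked page, and $s$ pages of $U$ are unmarked.

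In stage $i\geq1$, we draw an unmarked page $y_i$. We request only marked pages until each of them has been requested in this stage and the layer of $y_i$ is due. We then request and mark $y_i$. For $i\geq2$, the page $y_i$ is uniform among the $s-i+1$ unmarked pages. For $i=1$, each of the $n_j-1$ unmarked pages of $L_j$ has probability $q+1/m$, and every other unmarked page has probability $q$. These probabilities sum to $1$.

An offline algorithm can hold $U-y_s$ until the last request of the phase. It then fetches $y_s$ and evicts the last page of the next phase, which is different from $y_s$. Hence $N$ phases cost $\OPT$ at most $N+k$.

Now fix a deterministic demand algorithm, and condition on the input before a given stage $i\geq1$. Some page of $U$ is absent from the cache, and the algorithm pays at least $1$ if this page is requested during the stage. If the page is marked, this is certain. Otherwise, it happens when the page is drawn as $y_i$. The expected cost is thus at least $q$ in stage $1$, and at least $1/(s-i+1)$ in stage $i\geq2$. Stages $2,\dots,s$ contribute at least $H_{s-1}$ in total.

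Next, condition on the input before the phase, and let $h\in U$ be a page that is absent at that time. Note that $h\neq z$. If $h\notin L_j$, then stage $0$ requests $h$ with probability at least $1/m$, and stage $1$ adds at least $q$ to the expected cost. If $h\in L_j$, then $h$ is still absent and unmarked after stage $0$, and stage $1$ requests it with probability $q+1/m$. In both cases, the expected cost of the phase is at least
\[
H_{s-1}+\frac1m+q\geq H_{s-1}+\frac{s+1}{ms}.
\]
By averaging, the same bound holds for every randomized algorithm. Letting $N$ tend to infinity proves the lemma. \qed
\end{proof}

\begin{lemma}\label{lem:exact}
If $k=n\ell-1$, then $R(n,\ell,k)\leq H_s+\frac{\ell-1}{n\ell}$.
\end{lemma}

\begin{proof}
After filling the cache, the algorithm is described by its one missing page, the \emph{hole}. Moving the hole costs $1$. Split the input greedily into maximal phases with at most $k$ distinct pages. A phase together with the next request contains $k+1$ distinct pages, so $\OPT$ pays at least $1$ between the second request of a phase and the first request of the next one, inclusive. It thus suffices to bound the expected cost of one phase.

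At the first request $z$ of a phase, the algorithm draws a layer $L_J$ uniformly at random, and moves the hole to a uniformly random page of $L_J-z$. This costs at most $1$. If the hole is requested during the next $\ell-1$ steps, it is moved to a uniformly random other page of $L_J$. These steps visit once each layer other than that of $z$, so their expected cost is at most $\frac{\ell-1}{\ell}\cdot\frac1n$.

After these $\ell$ steps, and conditionally on $J$, the hole is uniform among the $n-1$ pages of $L_J$ not yet requested in the phase. It is therefore uniform among all $s=(n-1)\ell$ unrequested pages. From then on, whenever the hole is requested, it is moved to a uniformly random page not yet requested in the phase. This preserves uniformity. When $i$ unrequested pages remain, a request to one of them has expected cost $1/i$, and within the phase this can happen only for $i=s,\dots,2$. The expected cost of the phase is at most $1+\frac{\ell-1}{n\ell}+(H_s-1)$. \qed
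\end{proof}

For the general upper bound, we give every page $p$ an independent exponential weight $w(p)$ of mean $1$, drawn once at the start. For a matroid $M$ on a set of pages, let $B(M)$ be its minimum-weight basis, and let $F(M)$ be the expected total weight of $B(M)$. The following identity makes $F$ a suitable potential.

\begin{lemma}\label{lem:exp}
For every fixed matroid $M$ and every element $p$,
\[
F(M)-F(M/p)=\Prob\bigl(p\in B(M)\bigr).
\]
\end{lemma}

\begin{proof}
Let $r$ be the rank of $M$, and let $S_y$ be the set of elements of weight at most $y$. The basis $B(M)$ has $r-\rk(S_y)$ elements heavier than $y$, and $B(M/p)$ has $r-\rk(S_y+p)$. Integrating over $y$ gives
\[
F(M)-F(M/p)=\int_0^\infty\E\bigl(\rk(S_y+p)-\rk(S_y)\bigr)\,dy .
\]
The difference of ranks is $1$ if $w(p)>y$ and $S_y-p$ does not span $p$, and is $0$ otherwise. These two events are independent, so the integral equals
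\[
\int_0^\infty e^{-y}\,\Prob(S_y-p\text{ does not span }p)\,dy .
\]
This is $\Prob(p\in B(M))$, computed by conditioning on $w(p)=y$. \qed
\end{proof}

\begin{lemma}\label{lem:upper}
$R(n,\ell,k)\leq H_s+1+4/s$.
\end{lemma}

\begin{proof}
We use the framework of Section~\ref{sec:framework} and maintain $B=B(M)$. This is compatible with rule~2: an element spanned by lighter ones in $M$ is also spanned by lighter ones in $M/p$, so $B(M/p)\subseteq B(M)$. In rule~3, we discard the $a_i$ heaviest pages of $B$. Recall that the sequence of matroids depends only on the input, and not on the weights.

Apart from the first $k$ fetches, the cost has three sources.
\begin{enumerate}
\item[(a)] Switches whose requested page is not in $B$. Let $X$ be their number.
\item[(b)] Requests to native pages in virtual cells. By Lemma~\ref{lem:virtual}, there are at most $\sum_i(a_i-1)$ of them.
\item[(c)] Pages moved at checkpoints. A move to a real cell causes one fetch immediately. A move to a virtual cell causes at most one fetch, if the page is requested while it is in that cell. There are at most $\sum_i a_i$ moves.
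\end{enumerate}
The total cost is thus at most $k+X+\sum_i(2a_i-1)$.

We bound $\E(X)$ by following $F(M)$. Adding a coloop increases $F$ by $1$. By Lemma~\ref{lem:exp}, a switch therefore increases $F$ by
\[
F\bigl((M/p)\oplus e\bigr)-F(M)=1-\Prob(p\in B)=\Prob(p\notin B).
\]
These increases sum to $\E(X)$.

Just before checkpoint $i$, the rank is $r_i=s-1+a_i+b_i$. The checkpoint decreases $F$ by the expected weight of the $a_i$ heaviest pages of $B$. By comparison with a fixed basis of $M$, this is at most the expected sum of the $a_i$ largest among $r_i$ independent exponential variables. The $j$-th largest has mean $H_{r_i}-H_{j-1}$, so the decrease is at most
\[
\sum_{j=1}^{a_i}(H_{r_i}-H_{j-1})=a_i(H_{r_i}-H_{a_i}+1).
\]
Initially $F\geq0$. At the end the rank is $s-1$, so $F\leq s-1$. Hence the expected total cost is at most $k+s-1+\sum_i C_i$, where
\[
C_i=a_i(H_{r_i}-H_{a_i})+3a_i-1 .
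\]

We claim that
\begin{equation}\label{eq:batch}
C_i\leq a_i(H_s+1)+\frac{2(a_i+b_i-1)}{s}.
\end{equation}
We drop the index $i$. If $a=1$, then $b=0$ by~\eqref{eq:b}, so $r=s$ and $C=H_s+1$. Suppose that $a\geq2$. Using $r\geq s$ and $\ln x\leq x-1$, we have
\[
H_r-H_s\leq\ln\frac rs=\ln\frac a2+\ln\frac{2r}{as}\leq\ln\frac a2+\frac{2r}{as}-1 .
\]
We also have
\[
H_a=1+\frac1a+\sum_{j=2}^{a-1}\frac1j\geq1+\frac1a+\ln\frac a2 .
\]
Subtracting and multiplying by $a$ gives $a(H_r-H_a)\leq aH_s+2r/s-2a-1$. Thus $C\leq a(H_s+1)+2(r-s)/s$, which is~\eqref{eq:batch}.

By~\eqref{eq:b}, we have $\sum_i b_i\leq\sum_i a_i=f$. Summing~\eqref{eq:batch} yields $\sum_i C_i\leq(H_s+1+4/s)f$, and Lemma~\ref{lem:opt} concludes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The first inequality holds because $m=1+\lceil s/\ell\rceil\leq s+1$. The second one is Lemma~\ref{lem:lower}. The third one follows from Lemma~\ref{lem:upper} if $s\geq4$. If $s\leq3$, Theorem~\ref{thm:det} gives $R(n,\ell,k)\leq3\leq H_s+2$. Finally, for $k=n\ell-1$ we have $m=n$ and $s=(n-1)\ell$, so
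\[
H_{s-1}+\frac{s+1}{ms}=H_s+\frac{s+1-n}{ns}=H_s+\frac{\ell-1}{n\ell}.
\]
This matches Lemma~\ref{lem:exact}. \qed
\end{proof}

\section{Extensions}
\label{sec:ext}

\subsection{Small Caches}

We next consider caches that hold at most one round. Here a simple policy is $2$-competitive.

\begin{theorem}\label{thm:small}
If $\ell\geq2$ and $1\leq k\leq\ell$, then $D(n,\ell,k)\leq2$. Moreover, for $\ell\geq4$ we have $R(n,\ell,\ell)\geq\frac{2\ell}{\ell+24}$.
\end{theorem}

\begin{proof}
Let $\alpha=\frac{k-1}{\ell-1}$, and consider an input with $T$ steps, of which $S$ are switches. The algorithm retains $\sigma_t$ until step $t+\ell$ if $(t\bmod(\ell-1))<k-1$, and otherwise drops it at step $t+1$. Exactly $k-1$ of any $\ell-1$ consecutive requests are retained, so $k$ slots suffice. A step $t>\ell$ is free if it is not a switch and $\sigma_{t-\ell}$ was retained. The cost is thus at most $S+(1-\alpha)T+O(\ell)$.

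Suppose that $\OPT$ has $h_2$ hits at switches and $h_1$ other hits. Before a hit, the page stays in the cache without being requested for $\ell-1$ steps, or for at least $2\ell-1$ steps in the case of a switch. At each step, at most $k-1$ cached pages are not requested. Hence $h_1+2h_2\leq\alpha T$. Since also $h_1\leq T-S$, we get
\[
2\,\OPT(\sigma)=2T-(h_1+2h_2)-h_1\geq S+(1-\alpha)T .
\]
This proves the upper bound.

For the lower bound, let $k=\ell=4G+r$ with $4\leq r\leq7$, and use two pages per layer. Split the first $4G$ layers into $G$ groups of four consecutive layers. In each group, label the layers with the four pairs $(x_0,x_1)\in\{0,1\}^2$. Label the last $r$ layers with $(0,0)$. For each round $j\geq2$, draw an independent fair bit $c_j$, and let a layer switch if and only if $x_{j\bmod2}=c_j$. Given the previous rounds, each of the $2\ell$ pages is requested with probability $1/2$. A demand algorithm can only have hits on the at most $\ell$ pages that it holds at the start of the round. Its expected cost per round is therefore at least $\ell/2$.

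In any two consecutive rounds after the first, the four layers of a group display each of the four possible switching patterns once. Consider the offline algorithm that retains a page of a group exactly when it is requested again within two rounds, and retains no page of the last $r$ layers. After serving a group in round $j$, it holds the active page of a layer unless that layer switches in round $j+1$ and not in round $j+2$. It holds the other page only if the layer switches in both rounds $j$ and $j+1$. This amounts to four pages per group. The group being served needs at most eight slots, so $4G+4\leq k$ slots suffice.

From the third round on, this algorithm misses in a layer of a group only if that layer switches in the current round and did not switch in the previous one. This happens once per group and round. The offline cost per round is thus at most $G+r\leq\ell/4+6$, and the bound follows by averaging as in Lemma~\ref{lem:lower}. \qed
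\end{proof}

At $k=\ell$ we have $s=H_s=1$, while both optimal ratios tend to $2$ as $\ell$ grows. So the equality $D=s$ does not extend to $s=1$, and no bound $R\leq H_s+c$ with $c<1$ can hold for all parameters.

\subsection{Several Experts per Layer}

Suppose now that each request $\sigma_t$ is a set of $d$ pages of the current layer, which must be in the cache simultaneously. Each fetched page costs $1$.

\begin{theorem}\label{thm:topd}
Let $d\ell\leq k<n\ell$ and $s=k-d\ell+1$. With $d$ pages per request, the optimal deterministic ratio lies between $s$ and $\max(s,3)$. The optimal randomized ratio lies between $H_s$ and $H_s+1+\min(1,4/s)$.
\end{theorem}

\begin{proof}
The active pages are now the $d\ell$ pages of the last $\ell$ requests, which again leaves room for $s-1$ real cells. At step $t$, pair the pages of $\sigma_t\setminus\sigma_{t-\ell}$ with those of $\sigma_{t-\ell}\setminus\sigma_t$. Process these pairs as consecutive switches, followed by the checkpoint if one is due. Batches are defined in terms of steps, as before. Then~\eqref{eq:safe}, \eqref{eq:b} and Lemma~\ref{lem:virtual} hold with the same proofs.

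In the proof of Lemma~\ref{lem:opt}, start step $t$ with $K=K_{t-1}$, and replace $K$ by $K-p+e$ at each switch. Every $p\notin K$ is fetched by $\OPT$ in this step, and the final set $K$ contains $K_t$, so~\eqref{eq:inv} is preserved. At a checkpoint, $K_t$ and the last $\ell$ requests contain $|K_t|+d\ell$ pages, which again gives $o_t-o_v\geq|K_t|-(s-1)$. Thus Lemma~\ref{lem:opt} holds as well. The upper bounds of Theorem~\ref{thm:det} and Lemma~\ref{lem:upper} use no other property of the input, so they carry over.

For the lower bounds, take a set $U$ of $k+1$ pages with at least $d$ pages in each layer. The deterministic adversary changes at most one page from one round to the next, so as to include a page absent from the online cache. Any $s$ consecutive rounds then contain at most $d\ell+s-1=k$ pages, and we conclude as in Theorem~\ref{thm:det}.

In the construction of Lemma~\ref{lem:lower}, start each phase by marking the $d$ pages just requested, and let stage $0$ request and mark any $d$ pages of $U$ in each other layer. This leaves $s$ unmarked pages. Draw every $y_i$, including $y_1$, uniformly among the unmarked pages, and request it together with $d-1$ marked pages of its layer. Each phase costs the offline algorithm $1$, and any online algorithm at least $\sum_{i=1}^s\frac1{s-i+1}=H_s$ in expectation. \qed
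\end{proof}

\section{Conclusion}

From the point of view of competitive analysis, layered paging with $\ell\leq k<n\ell$ behaves like classical paging with a cache of size $k-\ell+1$. This correspondence is exact for deterministic algorithms when $k\geq\ell+2$, and holds within an additive term of at most $2$ for randomized algorithms. For $k=n\ell-1$, the setting of the earlier lower bounds, we determined the randomized ratio exactly.

Two finer questions remain open. The first is the exact deterministic ratio for $k\leq\ell+1$, which we have shown to be at most $3$. The second is the exact additive term in the randomized ratio for $k<n\ell-1$. For instance, when $s\leq\ell$, Theorem~\ref{thm:main} places $R-H_s$ between $\frac12-\frac1{2s}$ and $1+\frac4s$. Finally, our results concern the worst case, and we have not evaluated the algorithms on MoE traces.

\begin{thebibliography}{14}

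\bibitem{ACN}
Achlioptas, D., Chrobak, M., Noga, J.: Competitive analysis of randomized paging algorithms. Theoretical Computer Science \textbf{234}, 203--218 (2000)

\bibitem{Albers}
Albers, S.: On the influence of lookahead in competitive paging algorithms. Algorithmica \textbf{18}, 283--305 (1997)

\bibitem{AMOS}
Angelopoulos, S., Marchal, L., Obrecht, A., Simon, B.: Cache management for Mixture-of-Experts LLMs -- extended version. arXiv:2509.02408 (2025)

\bibitem{BE}
Borodin, A., El-Yaniv, R.: Online Computation and Competitive Analysis. Cambridge University Press (1998)

\bibitem{BMN}
Brodal, G.S., Moruz, G., Negoescu, A.: OnlineMin: A fast strongly competitive randomized paging algorithm. Theory of Computing Systems \textbf{56}, 22--40 (2015)

\bibitem{Fiat}
Fiat, A., Karp, R.M., Luby, M., McGeoch, L.A., Sleator, D.D., Young, N.E.: Competitive paging algorithms. Journal of Algorithms \textbf{12}, 685--699 (1991)

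\bibitem{HLX}
Huang, Z., Lou, Q., Xiao, T.: Mixture-of-Experts serving. arXiv:2607.17880 (2026)

\bibitem{KP}
Koutsoupias, E., Papadimitriou, C.H.: Beyond competitive analysis. SIAM Journal on Computing \textbf{30}, 300--317 (2000)

\bibitem{LW}
Linusson, S., W\"astlund, J.: A proof of Parisi's conjecture on the random assignment problem. Probability Theory and Related Fields \textbf{128}, 419--440 (2004)

\bibitem{MS}
McGeoch, L.A., Sleator, D.D.: A strongly competitive randomized paging algorithm. Algorithmica \textbf{6}, 816--825 (1991)

\bibitem{Oxley}
Oxley, J.: Matroid Theory, 2nd edn. Oxford University Press (2011)

\bibitem{ST}
Sleator, D.D., Tarjan, R.E.: Amortized efficiency of list update and paging rules. Communications of the ACM \textbf{28}, 202--208 (1985)

\bibitem{YG}
Yan, R., Gan, T.: How much initial randomness does paging need? arXiv:2612.40597

\end{thebibliography}
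\end{document}
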